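\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\DD}{\mathbb D}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\newcommand{\cH}{\mathcal H}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\cT}{\mathcal T}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}

\begin{document}

\title{Nearly Sharp Diffusion Approximation of Backward Stochastic Riccati Equations with Small Jumps and Lipschitz Path-Dependent Coefficients}
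\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the linear quadratic problem with cost
\[
J(u)=E\int_0^T\big[\la Q_tX_t,X_t\ra+\la N_tu_t,u_t\ra\big]dt+E\la MX_T,X_T\ra
\]
and state equation
\[
dX_t=(A_tX_t+B_tu_t)dt+\sum_{i=1}^d(C^i_tX_{t-}+D^i_tu_t)dZ^i_t,\qquad X_0=x .
\]
The noise $Z$ is a L\'evy martingale with unit covariance, finite L\'evy measure and jumps of size at most $\e$. The coefficients are bounded nonanticipative functionals of the path of $Z$, Lipschitz for the supremum norm, with $Q,M\ge0$ and $N$ uniformly positive.

We prove that the solution of the backward stochastic Riccati equation with jumps differs from that of the Brownian Riccati equation, read along the same path, by $O(\e\log^2(1/\e))$, uniformly in time and path. If the Gaussian part of $Z$ is uniformly nondegenerate, the error is $O(\e\log(1/\e))$. This is the Koml\'os--Major--Tusn\'ady rate, and it cannot be improved uniformly over the class of coefficients. A feedback computed from the Brownian equation is optimal for the jump system up to the same error. The main step is to prove the same rates for every system of backward stochastic differential equations with bounded Lipschitz path-dependent data.
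\end{abstract}

\section{Introduction}

The optimal feedback and the optimal cost of a stochastic linear quadratic (LQ) problem are given by a Riccati equation. For deterministic coefficients this is an ordinary differential equation, treated by Wonham \cite{Won}. For random coefficients Bismut \cite{Bis} found that it is a matrix backward stochastic differential equation (BSDE) whose generator is quadratic in the martingale term. After partial results in \cite{Bis,Peng}, the Brownian case was solved by Tang \cite{Tang03,Tang15}.

For systems with Poisson jumps, Meng \cite{Meng} derived the multidimensional backward stochastic Riccati differential equation with jumps (BSRDEJ). He observed that the jump integrand enters the matrix that has to be inverted, and he solved the equation when the control does not act on the noises that drive the coefficients. Zhang, Dong and Meng \cite{ZDM} proved solvability in general. Ding, Wen, Xiong and Zhang \cite{DWXZ} have recently treated indefinite weights.

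There are thus two Riccati equations, and the Brownian one is commonly used for systems whose noise really consists of many small shocks. What is lost by doing so? With deterministic coefficients nothing is lost, since only the covariance of the noise enters the equation. With random coefficients the controller exploits the correlation between the noise and the future coefficients, and the two equations differ.

For a plain expectation of a Lipschitz functional of the path, the answer follows from the theorem of Koml\'os, Major and Tusn\'ady (KMT) \cite{KMT,Zai}. A L\'evy martingale $Z$ with unit covariance and jumps of size at most $\e$ can be coupled with a Brownian motion at distance $O(\e\log(1/\e))$. This coupling anticipates the future, so it does not transport controls or solutions of BSDEs. Conversely, if a pure jump $Z$ and a Brownian motion are martingales in a common filtration, they are orthogonal and their distance is of order one. The usual stability estimates for BSDEs therefore give no rate.

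Convergence of Lipschitz BSDEs under approximation of the driving martingale is proved, without rates, in \cite{BDM,PPS}. Rates are known for Markovian data through the regularity of an associated partial differential equation. See \cite{GLL,BGGL} for random walk approximations of BSDEs, and \cite{ABC} for diffusion limits of pure jump control problems. For Lipschitz path-dependent payoffs in stopping games, Kifer \cite{Kif} used the Skorokhod embedding to obtain a rate which in our scaling is $\sqrt\e$ up to logarithms. We know of no earlier rate for the diffusion approximation of matrix Riccati equations with random coefficients, and of none close to the KMT rate for nonlinear BSDEs with general Lipschitz path dependence.

In this paper the coefficients are bounded and Lipschitz in the path of the noise for the supremum norm, the weights satisfy the standard positivity condition, and the L\'evy measure is finite. Under these assumptions we prove the following.
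\begin{enumerate}
\item The two Riccati solutions, as functionals of time and path, are uniformly within $c\,\e\log^2(1/\e)$ of each other. If the Gaussian part of the noise is uniformly nondegenerate, they are within $c\,\e\log(1/\e)$ (Theorem \ref{thm:main}).
\item An explicit feedback built from the Brownian solution is optimal for the jump system up to the same error (Theorem \ref{thm:feed}).
\item No bound of smaller order than $\e\log(1/\e)$ holds uniformly over the class (Theorem \ref{thm:low}). The rate is therefore exact in the nondegenerate case. In the degenerate case a gap of one logarithm remains.
\end{enumerate}
The upper bounds rest on Theorem \ref{thm:bsde}, which gives the same rates for any system of BSDEs with bounded Lipschitz data. It requires no convexity, comparison principle or Markov structure.

The proof of Theorem \ref{thm:bsde} uses no strong approximation theorem. We exchange jumps for Gaussian noise gradually, in the manner of Lindeberg, and double the Gaussian share of the variance at each stage. Within a stage the derivative of the solution is a sum of third order terms, each weighted by the flow of the linearized equation. We do not estimate these terms separately. We regroup them along dyadic time intervals, so that each regrouping involves only perturbations of the path that are local in time. The dyadic scheme comes from \cite{KMT}; integration by parts was combined with a dyadic induction in a different way by Chatterjee \cite{Cha}. Our Lemma \ref{lem:reg} is a version of the $L^2$ regularity theorem of J.~Zhang \cite{Zha}.

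Section 2 fixes notation and recalls known estimates. Section 3 formulates the LQ problem and gives a priori bounds for the BSRDEJ. Section 4 proves the approximation theorem for Lipschitz BSDEs. Section 5 contains the main results.

\section{Notation and Preliminaries}

Fix $T>0$ and $\e\in(0,e^{-1}]$, and put $\ell=\log(1/\e)$. Every filtration below is the augmented filtration of finitely many independent Brownian motions and Poisson random measures. An \emph{$\e$-noise} is an $\R^d$-valued process
\begin{equation}\label{eq:Z}
Z_t=\sigma W_t+\int_0^t\!\!\int z\,\tilde\mu(dz,ds),\qquad \sigma\sigma^*+\int zz^*\nu(dz)=I .
\end{equation}
Here $W$ is a standard $d$-dimensional Brownian motion, and $\tilde\mu$ is a compensated Poisson measure whose characteristic measure $\nu$ is finite and carried by $\{0<|z|\le\e\}$. In particular $W$ is an $\e$-noise. Note that $\int|z|^{2+r}\nu(dz)\le d\,\e^r$ for $r\ge0$. Let $\sigma_0$ be the smallest eigenvalue of $\sigma\sigma^*$, and put
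\begin{equation}\label{eq:eta}
\eta=\e\ell\,\big(1+\min\{\ell,\log(1/\sigma_0)\}\big).
\end{equation}
Thus $\eta\le2\e\ell^2$ always, and $\eta=O(\e\ell)$ if $\sigma_0$ is bounded away from zero. We use the following notation.

\begin{itemize}
\item $E_t$: conditional expectation at time $t$. $\|\cdot\|_p$: the norm of $L^p(\Omega)$.
\item $\DD$: the c\`adl\`ag paths $[0,T]\to\R^d$, with the cylinder $\sigma$-field, and $|\omega|_t=\sup_{s\le t}|\omega_s|$.
\item $\omega\oplus_t\omega'$: the path equal to $\omega_s$ for $s\le t$ and to $\omega_t+\omega'_{s-t}$ for $s>t$.
\item $\Pi_h\omega$: the sampled path $t\mapsto\omega_{h\lfloor t/h\rfloor}$.
\item $\la\cM\ra_a^b$: the increment on $[a,b]$ of the trace of the predictable bracket of $\cM$.
\item $U[\cM]=(U^1,\dots,U^d)$, where $U^i=d\la\cM,Z^i\ra/dt$. Since $\la Z^i,Z^j\ra_t=\delta_{ij}t$, we have $\int_a^b|U[\cM]|^2dt\le\la\cM\ra_a^b$.
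\item $c$: a constant that may change from line to line. It depends only on $T$, the dimensions, and the constants $\lambda,\delta$ in the assumptions. It never depends on $\e$, $\sigma$ or $\nu$.
\end{itemize}

The first lemma is the standard theory of Lipschitz BSDEs with jumps; see \cite{TL}.

\begin{lem}\label{lem:bsde}
If $f$ is uniformly Lipschitz in its last two arguments and the data are square integrable, then the equation
\[
Y_t=\xi+\int_t^Tf(s,Y_s,U[\cM]_s)ds-(\cM_T-\cM_t),\qquad \cM_0=0,
\]
has a unique square integrable solution $(Y,\cM)$, with $Y$ adapted and $\cM$ a martingale. Moreover, let a square integrable pair satisfy $dY=-\phi\,dt+d\cM$ on $[a,b]\subset[0,T]$, with $|\phi|\le c(|Y|+|U[\cM]|)+\psi$. Then
\begin{equation}\label{eq:apriori}
E\sup_{a\le t\le b}|Y_t|^2+E\la\cM\ra_a^b\le c\Big(E|Y_b|^2+E\int_a^b\psi_t^2dt\Big).
\end{equation}
\end{lem}

\begin{lem}\label{lem:sample}
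Let $S$ be a L\'evy martingale in $\R^d$ with jumps bounded by $\e$. Let $h\ge\e^2$, and suppose that the covariance of $S_h$ is at most $4\e^2\ell I$. Then $\big\||S-\Pi_hS|_T\big\|_4\le c\,\e\ell$.
\end{lem}

\begin{proof}
There are at most $ce^{2\ell}$ grid intervals. Bernstein's maximal inequality, applied to each coordinate on each interval, gives
\[
P\big(|S-\Pi_hS|_T>\sqrt d\,y\,\e\ell\big)\le c\exp\big(2\ell-\ell y^2/(8+y)\big).
\]
For $y\ge8$ this is at most $ce^{-y/2}$.
\end{proof}

We also recall a special case of Zaitsev's multidimensional KMT theorem \cite{Zai}. Let $\xi_1,\dots,\xi_J$ be i.i.d., centered and infinitely divisible, with covariance $I$ and L\'evy measure in the unit ball. Then they can be coupled with i.i.d.\ standard Gaussian vectors $\xi'_j$ so that
\[
E\exp\Big(c_1\max_{i\le J}\Big|\sum_{j\le i}(\xi_j-\xi'_j)\Big|\Big)\le(2J)^{c_2},
\]
where $c_1,c_2>0$ depend only on $d$. Apply this to the increments of $Z/\e$ on intervals of length $\e^2$, and use Lemma \ref{lem:sample}. We obtain a coupling of $Z$ with a standard Brownian motion $\widetilde W$ such that
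\begin{equation}\label{eq:kmt}
\big\||Z-\widetilde W|_T\big\|_4\le c\,\e\ell .
\end{equation}
This is used only in Section 5.

\section{Formulation of the Problem and Elementary Results}

Let $Z$ be an $\e$-noise. An admissible control is a square integrable predictable process $u$ with values in $\R^m$. The state in $\R^n$ and the cost are
\begin{gather}
dX_t=(A_tX_t+B_tu_t)dt+\sum_{i=1}^d(C^i_tX_{t-}+D^i_tu_t)dZ^i_t,\qquad X_0=x,\label{eq:state}\\
J(u)=E\int_0^T\big[\la Q_tX_t,X_t\ra+\la N_tu_t,u_t\ra\big]dt+E\la MX_T,X_T\ra .\label{eq:cost}
\end{gather}
This is the system of \cite{Meng} with jump coefficients $\sum_iz^iC^i_t$ and $\sum_iz^iD^i_t$. The control acts on the same noise that drives the coefficients.

\begin{ass}\label{ass:1}
We have $(A_t,B_t,C^i_t,D^i_t,Q_t,N_t)=\Gamma(t,Z)$ and $M=M(Z)$. The maps $\Gamma$ and $M$ are measurable and bounded by $\lambda$, and
\[
|\Gamma(t,\omega)-\Gamma(t,\omega')|\le\lambda\sup_{s<t}|\omega_s-\omega'_s|,\qquad |M(\omega)-M(\omega')|\le\lambda|\omega-\omega'|_T .
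\]
\end{ass}

\begin{ass}\label{ass:2}
For all $(t,\omega)$ the weights are symmetric, with $Q\ge0$, $M\ge0$ and $N\ge\delta I$, where $\delta>0$.
\end{ass}

Assumption \ref{ass:1} covers bounded Lipschitz functions of the left limit of $Z$, its delayed values, its running maxima and its time averages. No regularity in $t$ is required.

\begin{pro}\label{pro}
Minimize \eqref{eq:cost} over the admissible controls, subject to \eqref{eq:state}.
\end{pro}

For symmetric matrices $K$, $U^i$ and $\cH^{ij}=\cH^{ji}$, put $K^{ij}=\delta_{ij}K+\cH^{ij}$ and
\begin{align*}
G&=KA+A^*K+\sum_i(U^iC^i+C^{i*}U^i)+\sum_{i,j}C^{i*}K^{ij}C^j,\\
\hat B&=KB+\sum_iU^iD^i+\sum_{i,j}C^{i*}K^{ij}D^j,\qquad
\hat N=N+\sum_{i,j}D^{i*}K^{ij}D^j,
\end{align*}
with the coefficients evaluated at $(t,\omega)$. Define
\[
\cG(t,\omega,K,U,\cH)=G+Q-\hat B\hat N^{-1}\hat B^*,\qquad
\Theta(t,\omega,K,U,\cH)=-\hat N^{-1}\hat B^* .
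\]
The BSRDEJ of Problem \ref{pro} is
\begin{equation}\label{eq:ric}
\left\{\begin{aligned}
&dK_t=-\cG(t,Z,K_{t-},U_t,\cH_t)dt+d\cM_t,\qquad K_T=M,\\
&d\cM_t=\sum_jL^j_tdW^j_t+\int H_t(z)\tilde\mu(dz,dt),\\
&U=U[\cM],\qquad \cH^{ij}_t=\int z^iz^jH_t(z)\nu(dz).
\end{aligned}\right.
\end{equation}
For $Z=W$ we have $U=L$ and $\cH=0$, and this is Bismut's equation. We use the following known result.

\begin{thm}[\cite{ZDM}; \cite{Tang03,Tang15} for $\nu=0$]\label{thm:zdm}
Let $\nu$ be finite, the coefficients bounded and predictable, and $M$ bounded. Let Assumption \ref{ass:2} hold. Then \eqref{eq:ric} has a solution with $K$ bounded and nonnegative, $(L,H)$ square integrable and $\hat N$ positive definite. Moreover, $\la K_tx,x\ra$ is the essential infimum of the conditional cost starting from $x$ at time $t$.
\end{thm}

Since $K$ is nonnegative after every jump, $K_{t-}+H_t(z)\ge0$ almost everywhere. Hence $\hat N\ge\delta I$.

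For $(t,\omega)\in[0,T]\times\DD$, consider the problem on $[t,T]$ with noise $Z_{\cdot-t}$ and with coefficients evaluated on $\omega\oplus_tZ$. We call it the problem \emph{started from} $(t,\omega)$. It satisfies our assumptions with the same constants. Write its value as $\la\cK^Z(t,\omega)x,x\ra$. The infimum may be taken over a countable dense set of controls, so $\cK^Z(t,\cdot)$ is measurable. By the independence of increments,
\begin{equation}\label{eq:flow}
K_t=\cK^Z(t,Z)\quad\text{a.s. for each }t .
\end{equation}
Note that the Brownian solution $\cK^W(t,\omega)$ is defined on discontinuous paths as well.

\begin{lem}\label{lem:lip}
Under Assumptions \ref{ass:1}--\ref{ass:2},
\begin{equation}\label{eq:lip}
0\le\cK^Z(t,\omega)\le cI,\qquad |\cK^Z(t,\omega)-\cK^Z(t,\omega')|\le c|\omega-\omega'|_t .
\end{equation}
Moreover, almost everywhere,
\begin{equation}\label{eq:bdd}
|L_t|^2+\int|H_t(z)|^2\nu(dz)\le c,\qquad |U_t|\le c,\qquad|\cH_t|\le c\,\e .
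\end{equation}
\end{lem}

\begin{proof}
The control $u=0$ gives the upper bound. Since $N\ge\delta I$, only controls with $E\int|u|^2dt\le c|x|^2$ matter. The coefficients of the problems started from $(t,\omega)$ and $(t,\omega')$ differ by at most $\lambda|\omega-\omega'|_t$. By the $L^2$ estimate for linear SDEs, the two costs of such a control differ by at most $c|\omega-\omega'|_t|x|^2$. This proves \eqref{eq:lip}.

By \eqref{eq:flow} and \eqref{eq:lip}, $K_b$ is within $c\sup_{a\le r\le b}|Z_r-Z_a|$ of $\cK^Z(b,Z_{\cdot\wedge a})$, which is known at time $a$. Hence
\[
E_a|K_b-E_aK_b|^2\le c(b-a).
\]
Let $\alpha$ be the drift of $K$, which is integrable. Then
\[
K_b-E_aK_b=\cM_b-\cM_a+\Big(\int_a^b\alpha\,dr-E_a\int_a^b\alpha\,dr\Big).
\]
Along the dyadic partitions of an interval $[s,t]$, the sum of the norms of the last terms tends to zero in $L^1$. This is clear for adapted dyadic step processes $\alpha$, and follows in general by density. So $\sum|K_b-E_aK_b|^2$ tends in probability to the quadratic variation of $\cM$ on $[s,t]$. Fatou's lemma gives $E_s\la\cM\ra_s^t\le c(t-s)$, and the first two bounds in \eqref{eq:bdd} follow. The third follows from the Cauchy--Schwarz inequality and $\int|z|^4\nu(dz)\le d\,\e^2$.
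\end{proof}

\section{Diffusion Approximation of Lipschitz BSDEs}

Let $g:\DD\to\R^k$ and $f:[0,T]\times\DD\times\R^k\times(\R^k)^d\to\R^k$.

\begin{ass}\label{ass:3}
The maps $g$ and $f$ are measurable and bounded by $\lambda$, and
\begin{gather*}
|g(\omega)-g(\omega')|\le\lambda|\omega-\omega'|_T,\\
|f(t,\omega,y,w)-f(t,\omega',y',w')|\le\lambda\big(|\omega-\omega'|_t+|y-y'|+|w-w'|\big).
\end{gather*}
\end{ass}

Let $\cY(Z)=Y_0$, where
\begin{equation}\label{eq:bsde}
Y_t=g(Z)+\int_t^Tf(s,Z,Y_s,U[\cM]_s)ds-(\cM_T-\cM_t).
\end{equation}
The solution in the filtration of $Z$ remains a solution in any larger filtration for which $Z$ is a L\'evy process. Thus $\cY(Z)$ depends only on the law of $Z$.

\begin{thm}\label{thm:bsde}
Under Assumption \ref{ass:3}, every $\e$-noise $Z$ satisfies
\[
|\cY(Z)-\cY(W)|\le c\,\eta .
\]
\end{thm}

Since $\cY$ is bounded, we may assume in the proof that $\e$ is smaller than a constant depending only on $T,\lambda,k,d$.

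\subsection{Reduction to a doubling estimate}

For $v\in[0,1]$, let $Z^{(v)}$ be an $\e$-noise with Gaussian covariance $(1-v)\sigma\sigma^*+vI$ and L\'evy measure $(1-v)\nu$. In law, $Z^{(0)}=Z$ and $Z^{(1)}=W$. The theorem follows from two lemmas.

\begin{lem}\label{lem:start}
$|\cY(Z^{(v)})-\cY(Z)|\le c\sqrt v$.
\end{lem}

\begin{proof}
Write $Z=R+S$ and $Z^{(v)}=R+S'$ with independent L\'evy martingales $R,S,S'$, where $S$ and $S'$ have covariance $vI$ per unit time. Solve both equations in the joint filtration. Doob's inequality gives $E|S-S'|_T^2\le cv$. Let $\cM'$ be the martingale of the second equation. Its covariation densities with $Z$ and with $Z^{(v)}$ differ by a process whose squared norm in $L^2(dt\otimes P)$ is at most $2vE\la\cM'\ra_0^T\le cv$. Now apply \eqref{eq:apriori} to the difference of the two solutions.
\end{proof}

\begin{lem}\label{lem:double}
Let $v\in\{\frac12,\frac14,\dots\}$ satisfy $vT\ge\e^2\ell$. Then
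\[
|\cY(Z^{(2v)})-\cY(Z^{(v)})|\le c\,\e\ell .
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:bsde}]
Let $v_0$ be the smallest value allowed in Lemma \ref{lem:double}. Use Lemma \ref{lem:start} at $v_0$, and Lemma \ref{lem:double} at $v_0,2v_0,\dots,\frac12$. There are at most $c\ell$ steps, so the total error is at most $c\,\e\ell^2$. If $\sigma_0<2v_0$, then $\log(1/\sigma_0)\ge\ell$ for small $\e$, and we are done.

Otherwise let $v_1\ge v_0$ be the largest power of $2$ not exceeding $\sigma_0/2$. Let $\tilde Z$ be the $\e$-noise with Gaussian covariance $(\sigma\sigma^*-v_1I)/(1-v_1)$ and L\'evy measure $\nu/(1-v_1)$. Then $Z=\tilde Z^{(v_1)}$ in law. Lemma \ref{lem:double}, applied to $\tilde Z$, leads from $Z$ to $W$ in at most $2+\log_2(1/\sigma_0)$ steps.
\end{proof}

The rest of this section proves Lemma \ref{lem:double}.

\subsection{Interpolation and the linearized equation}\label{sec:interp}

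Fix $v$. For $\theta\in[0,1]$, take independent L\'evy martingales $R$ and $S$ as follows.
\begin{itemize}
\item $R$ has Gaussian covariance $(1-2v)\sigma\sigma^*$ and L\'evy measure $(1-2v)\nu$.
\item $S$ has Gaussian covariance $2vI-\theta v\int zz^*\nu(dz)$ and L\'evy measure $\theta v\nu$.
\end{itemize}
Until the end of the section, $Z$ denotes $R+S$. It has the law of $Z^{(v)}$ for $\theta=1$ and of $Z^{(2v)}$ for $\theta=0$. We can write $S=\beta+S'$, where $\beta$ is a Brownian motion with covariance $vI$, independent of $S'$ and $R$. We work in the filtration of $(R,\beta,S')$.

Choose $h=T2^{-q}$ with
\begin{equation}\label{eq:h}
\e^2\ell\le vh<2\e^2\ell ,
\end{equation}
and put $t_j=jh$. Then $2^q\le T\e^{-2}$ and $q\le c\ell$.

In the path argument of $g$ and $f$, replace $Z$ by $\Pi_{vh}R+\Pi_hS$. The data become functions of finitely many samples of $R$, of the samples $s_j=S_{t_j}$ for $1\le j\le2^q$, and of $(y,w)$. Mollify them in all these variables, with uniform error at most $\e$. We keep the names $g,f,Y$ for the modified objects and put $y(\theta)=Y_0$. By Lemmas \ref{lem:bsde} and \ref{lem:sample}, the modification changes $Y_0$ by at most $c\,\e\ell$. It therefore suffices to prove
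\begin{equation}\label{eq:goal}
|y'(\theta)|\le c\,\e\ell .
\end{equation}

Let $\partial_j$ be the gradient in $s_j$. Mollification preserves Lipschitz constants, and the dual of the maximum norm is the sum norm. Hence
\begin{equation}\label{eq:l1}
\sum_j|\partial_jg|+\sum_j|\partial_jf|+|f_y|+|f_w|\le c .
\end{equation}
Also, $f(t,\cdot)$ depends only on the samples taken up to time $t$.

\medskip\noindent\emph{Smoothness.}
Between consecutive sampling times the earlier samples are parameters, and $Y_t=\varphi(t,R_t,S_t)$, where
\begin{equation}\label{eq:pide}
\partial_t\varphi+\cL^\theta\varphi+f(t,\varphi,\cU^\theta\varphi)=0 .
\end{equation}
Here $\cL^\theta$ is the generator of $(R,S)$, and $\cU^\theta\psi$ is the density of $\la\psi(R,S),Z\ra$. The terminal value on each interval is the initial value on the next one (or $g$), with the new samples set equal to the current position.

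The operator $\cU^\theta$ commutes with the semigroup $P_t$ of $(R,S)$. So It\^o's formula gives
\[
\cU^\theta P_t\psi=t^{-1}E\big[\psi(\cdot+(R_t,S_t))Z_t^*\big],
\]
and $\cU^\theta P_t$ has norm at most $ct^{-1/2}$ on bounded functions. Picard iteration therefore solves the mild form of \eqref{eq:pide} for the pair $(\varphi,\cU^\theta\varphi)$. When this equation is differentiated, the highest derivatives enter linearly with bounded coefficients. By induction and the singular Gronwall lemma, $\varphi$ has bounded derivatives of all orders in the samples and the current position, uniformly in $t$ and $\theta$. Since $\cL^\theta$ and $\cU^\theta$ are affine in $\theta$, the same argument applied to difference quotients shows that $\varphi$ is $C^1$ in $\theta$, and that $\partial_\theta\varphi$ solves the linearized equation. These bounds depend on the mollification. They serve only to justify differentiation.

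\medskip\noindent\emph{The linearized flow.}
With $f_y$ and $f_{w^i}$ evaluated predictably along the solution, let
\[
d\Phi_t=\Phi_{t-}\Big(f_y\,dt+\sum_if_{w^i}\,dZ^i_t\Big),\qquad\Phi_0=I .
\]
For small $\e$ the relative jumps of $\Phi$ have norm at most $\frac12$. Then $\Phi$ is invertible, and $\Phi^{-1}$ solves a linear SDE with bounded drift and diffusion coefficients and with jump coefficient $O(|z|)$. Consequently
\begin{equation}\label{eq:Phi}
\Phi^\sharp:=\sup_t\big(|\Phi_t|+|\Phi_t^{-1}|\big)\ \text{ satisfies }\ \|\Phi^\sharp\|_6\le c,\qquad \|\Phi_t-\Phi_s\|_2\le c|t-s|^{1/2}.
\end{equation}
By It\^o's formula, the linear BSDE with terminal value $\xi$ and generator $f_y\tilde Y+f_w\tilde U+\psi$ has the solution
\begin{equation}\label{eq:lin}
\tilde Y_t=\Phi_t^{-1}E_t\Big[\Phi_T\xi+\int_t^T\Phi_s\psi_sds\Big].
\end{equation}

Let $\nabla$ be the gradient in the current position of $S$, and let $e^{z\cdot\nabla}$ be translation by $z$ in that variable. Put
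\begin{align*}
p(\nabla)&=\int\Big(e^{z\cdot\nabla}-1-z\cdot\nabla-\tfrac12(z\cdot\nabla)^2\Big)\nu(dz),\\
\tilde p(\nabla)&=\int z\,\big(e^{z\cdot\nabla}-1-z\cdot\nabla\big)\nu(dz).
\end{align*}
Then $\partial_\theta\cL^\theta=vp(\nabla)$ and $\partial_\theta\cU^\theta=v\tilde p(\nabla)$. By \eqref{eq:lin},
\begin{equation}\label{eq:der}
y'(\theta)=vE\int_0^T\Phi_t\big(p(\nabla)Y_t+f_w\,\tilde p(\nabla)Y_t\big)dt .
\end{equation}

\medskip\noindent\emph{First derivatives.}
Let $V^j$ be given by \eqref{eq:lin} with $\xi=\sum_{i\ge j}\partial_ig$ and $\psi=\sum_{i\ge j}\partial_if$. Put $V^{2^q+1}=0$. For a grid time $b$, the variable $Y_b$ is a function of $R$ and, smoothly, of the increments $S_{t_j}-S_{t_{j-1}}$ with $t_j\le b$. Let $\nabla_j$ be the gradient in the $j$th increment. Changing this increment shifts all samples $s_i$ with $i\ge j$. Differentiating the equation, we get
\[
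\nabla_jY_b=V^j_b\quad(t_j\le b),\qquad \nabla Y_t=V^j_t\quad(t_{j-1}<t<t_j).
\]
Put $\pi_i=|\Phi_T||\partial_ig|+\int_0^T|\Phi_s||\partial_if|\,ds$. From \eqref{eq:l1}, \eqref{eq:lin} and the bound $E_t|\Phi_t^{-1}\Phi_s|\le c$ for $s\ge t$, we obtain
\begin{equation}\label{eq:V}
|V^j_t|\le c,\qquad |V^j_t-V^{j'}_t|\le|\Phi_t^{-1}|\,E_t\sum_{j\le i<j'}\pi_i\quad(j<j'),\qquad\sum_i\pi_i\le c\,\Phi^\sharp .
\end{equation}

For an interval $I=(a,b]$ with endpoints on the grid, write $j\in I$ if $t_j\in I$, and let $j_I$ be the first such index. Put
\[
\pi_I=\sum_{i\in I}\pi_i,\qquad V_I=V^{j_I}_a,\qquad o_I=\max_{j\in I}\sup_{a\le t\le b}\|V^j_t-V_I\|_2 .
\]

\begin{lem}\label{lem:reg}
For every partition of $(0,T]$ into such intervals, $\sum_Io_I^2\le c$. This holds for any mesh $h$, whether or not \eqref{eq:h} is satisfied.
\end{lem}

\begin{proof}
Let $j\in I$, or let $j$ be the first index after $I$. By \eqref{eq:V}, for $r=1,2$,
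\begin{equation}\label{eq:mass}
E|V^j_t-V^{j_I}_t|^r\le cE[\Phi^\sharp\pi_I],\qquad\text{and}\qquad\sum_IE[\Phi^\sharp\pi_I]\le c .
\end{equation}
Let $\cM^I$ be the martingale part of $V^{j_I}$. The process $V^{j_I}$ is bounded, and its drift is at most $c(1+|U[\cM^I]|)$. So It\^o's formula gives
\[
\tfrac12E\la\cM^I\ra_a^b\le E|V^{j_I}_b|^2-E|V_I|^2+c|I| .
\]
Let $I^+$ be the next interval, with $V_{I^+}=0$ after the last one. By \eqref{eq:mass} with $r=1$,
\[
E|V^{j_I}_b|^2\le E|V_{I^+}|^2+cE[\Phi^\sharp\pi_I].
\]
The sum over $I$ telescopes, and $\sum_IE\la\cM^I\ra_a^b\le c$. Finally, \eqref{eq:mass} with $r=2$ gives
\[
o_I^2\le c\big(E\la\cM^I\ra_a^b+|I|+E[\Phi^\sharp\pi_I]\big).\qedhere
\]
\end{proof}

\noindent\emph{Integration by parts.}
Let $\nabla_I$ be the average of the $\nabla_j$ over $j\in I$, and put
\[
\gamma_I=\frac{\beta_b-\beta_a}{v|I|},\qquad \rho_I(\zeta)=\exp\Big(\zeta\cdot\gamma_I-\frac{|\zeta|^2}{2v|I|}\Big).
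\]
For a smooth bounded function $\Psi$ of the increments, the Cameron--Martin formula for $\beta$ reads
\begin{equation}\label{eq:CM}
E_a\big[e^{\zeta\cdot\nabla_I}\Psi\big]=E_a[\rho_I(\zeta)\Psi],\qquad E_a[(\zeta\cdot\nabla_I)\Psi]=E_a[(\zeta\cdot\gamma_I)\Psi].
\end{equation}
For $0\le l\le q$, let $\cD_l$ be the partition of $(0,T]$ into $2^l$ equal intervals. For a dyadic interval $I=(a,b]$, define
\[
\cT_I=v|I|\,E\big[\Phi_a\,p(\nabla_I)Y_b\big].
\]

\subsection{The finest scale}

\begin{lem}\label{lem:fine}
$\big|y'(\theta)-\sum_{I\in\cD_q}\cT_I\big|\le c\sqrt{vh}$.
\end{lem}

\begin{proof}
Let $F_t=f(t,\varphi,\cU^\theta\varphi)$ be the generator, viewed as a function of the samples and the current position. We first show that, for $|\zeta|\le\e$,
\begin{equation}\label{eq:energy}
E\int_0^T\Big(v\,|e^{\zeta\cdot\nabla}\nabla^2Y_t|^2+|e^{\zeta\cdot\nabla}\nabla F_t|^2\Big)dt\le c .
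\end{equation}

Fix $I=(t_{j-1},t_j]=(a,b]$. Inside $I$, the process $e^{\zeta\cdot\nabla}\nabla Y_t$ is bounded and has drift $-e^{\zeta\cdot\nabla}\nabla F_t$. Its terminal value is $e^{\zeta\cdot\nabla_j}V^j_b$. Let $\cM^\zeta$ be its martingale part. Inside $I$, the path argument of $f$ does not involve the current position of $S$. Hence
\[
|e^{\zeta\cdot\nabla}\nabla F|\le c\big(1+|U[\cM^\zeta]|\big).
\]
The component of $\cM^\zeta$ along $\beta$ has bracket density $v|e^{\zeta\cdot\nabla}\nabla^2Y|^2$. Apply \eqref{eq:apriori} to $e^{\zeta\cdot\nabla}\nabla Y-V_I$, and then use \eqref{eq:CM} with $\rho=\rho_I(\zeta)$. The contribution of $I$ to \eqref{eq:energy} is at most
\[
c\big(h+E[\rho\,|V^j_b-V_I|^2]\big)\le c\big(h+o_I^2+E[\rho\,1_{\{\rho>e^3\}}]\big).
\]
By \eqref{eq:h}, $|\zeta|^2/(vh)\le1/\ell$, and so $E\rho^{1+\ell}\le e^{(1+\ell)/2}$. Thus
\[
E[\rho\,1_{\{\rho>e^3\}}]\le e^{-3\ell}E\rho^{1+\ell}\le c\,\e^{5/2}.
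\]
There are at most $T\e^{-2}$ intervals, so \eqref{eq:energy} follows from Lemma \ref{lem:reg}.

Next, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\begin{aligned}
p(\nabla)&=\int\!\!\int_0^1(1-r)\,(e^{rz\cdot\nabla}-1)(z\cdot\nabla)^2\,dr\,\nu(dz),\\
\tilde p(\nabla)&=\int\!\!\int_0^1(1-r)\,z\,e^{rz\cdot\nabla}(z\cdot\nabla)^2\,dr\,\nu(dz).
\end{aligned}
\end{equation}
By \eqref{eq:energy}, the norms of $p(\nabla)Y$ and $\tilde p(\nabla)Y$ in $L^2(dt\otimes P)$ are at most $cv^{-1/2}$ and $c\,\e v^{-1/2}$ respectively. So the second term of \eqref{eq:der} is at most $c\,\e\le c\sqrt{vh}$. In the first term, replace $\Phi_t$ by $\Phi_a$ on each $I=(a,b]\in\cD_q$. By \eqref{eq:Phi}, this costs at most $cv\cdot h^{1/2}\cdot v^{-1/2}=c\sqrt{vh}$.

We have $Y_t=E_t[Y_b+\int_t^bF_sds]$, and translations commute with the semigroup. Therefore
\[
E_a[p(\nabla)Y_t]=E_a[p(\nabla_I)Y_b]+\int_t^bE_a[p(\nabla)F_s]\,ds .
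\]
The first term produces $\cT_I$. For the second, one Gaussian integration by parts in $\beta_s-\beta_a$ gives
\[
\big|E_a[e^{\zeta\cdot\nabla}\nabla^2F_s]\big|\le c\,(v(s-a))^{-1/2}\big(E_a|e^{\zeta\cdot\nabla}\nabla F_s|^2\big)^{1/2}.
\]
Integration over $t\in(a,s)$ supplies a factor $s-a$. By \eqref{eq:taylor} and \eqref{eq:energy}, the second terms contribute at most $cv\sqrt{h/v}=c\sqrt{vh}$ in total.
\end{proof}

\subsection{Summation over dyadic scales}

\begin{lem}\label{lem:dyadic}
$\big|\sum_{I\in\cD_q}\cT_I\big|\le c\,\e\ell$.
\end{lem}

\begin{proof}
\emph{Step 1: one interval.} We have
\[
p(\nabla_I)=\int\!\!\int_0^1\big(e^{rz\cdot\nabla_I}-1-rz\cdot\nabla_I\big)(z\cdot\nabla_I)\,dr\,\nu(dz).
\]
By \eqref{eq:CM}, under $E_a$ the first factor acts as multiplication by $\rho_I(rz)-1-rz\cdot\gamma_I$. This variable is independent of the past at time $a$ and has mean zero. Its variance is $e^s-1-s\le s^2$, where $s=r^2|z|^2/(v|I|)\le1$. Hence, for every $V$ known at time $a$,
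\begin{equation}\label{eq:one}
v|I|\,\big|E_a[p(\nabla_I)\Psi]\big|\le c\,\e\,\big(E_a|\nabla_I\Psi-V|^2\big)^{1/2}.
\end{equation}
In particular $|\cT_{(0,T]}|\le c\,\e$.

Now let $I=(a,b]\in\cD_l$ with $l<q$, and let $I'=(a,\bar a]$ and $I''=(\bar a,b]$ be its halves. The expectation $E_{\bar a}$ commutes with $p(\nabla_{I'})$. Therefore
\[
\cT_{I'}+\cT_{I''}-\cT_I=e^1_I+e^2_I+e^3_I,
\]
where
\begin{align*}
e^1_I&=v|I''|\,E\big[(\Phi_{\bar a}-\Phi_a)\,p(\nabla_{I''})Y_b\big],\\
e^2_I&=v|I'|\,E\big[\Phi_a\,p(\nabla_{I'})(Y_{\bar a}-E_{\bar a}Y_b)\big],\\
e^3_I&=v|I|\,E\Big[\Phi_a\Big(\tfrac12p(\nabla_{I'})+\tfrac12p(\nabla_{I''})-p(\nabla_I)\Big)Y_b\Big].
\end{align*}
By telescoping, it remains to bound the sum of these errors over all intervals of all levels $l<q$.

\medskip\emph{Step 2: the first two errors.} Apply \eqref{eq:one} on $I''$ with $V=V_I$. With \eqref{eq:Phi} this gives
\[
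|e^1_I|\le c\,\e\,|I|^{1/2}o_I .
\]
For $j\in I'$ we have $\nabla_j(Y_{\bar a}-E_{\bar a}Y_b)=V^j_{\bar a}-E_{\bar a}V^j_b$. The drift of $V^j$ is at most $c(1+|U[\cM^j]|)$, where $\cM^j$ is its martingale part. Estimate \eqref{eq:apriori}, applied to $V^j-V_I$, gives $E\la\cM^j\ra_{\bar a}^b\le c(o_I^2+|I|)$. Hence
\[
\|V^j_{\bar a}-E_{\bar a}V^j_b\|_2\le c\big(|I|+|I|^{1/2}o_I\big).
\]
By \eqref{eq:one} on $I'$ with $V=0$, we get $|e^2_I|\le c\,\e(|I|+|I|^{1/2}o_I)$. The Cauchy--Schwarz inequality and Lemma \ref{lem:reg} now yield
\[
\sum_{I\in\cD_l}\big(|e^1_I|+|e^2_I|\big)\le c\,\e .
\]
There are at most $c\ell$ levels, so these errors add up to at most $c\,\e\ell$.

\medskip\emph{Step 3: the third error is local.} Put
\[
\Delta=\tfrac12(\nabla_{I'}-\nabla_{I''}),\qquad\hat\gamma_I=\tfrac12(\gamma_{I'}-\gamma_{I''}).
\]
Then $\nabla_{I'}=\nabla_I+\Delta$ and $\nabla_{I''}=\nabla_I-\Delta$. The vectors $\gamma_I$ and $\hat\gamma_I$ are independent, and each has covariance $(v|I|)^{-1}$ times the identity. The operator in $e^3_I$ equals
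\begin{multline*}
\int\Big(e^{z\cdot\nabla_I}\big(\cosh(z\cdot\Delta)-1\big)-\tfrac12(z\cdot\Delta)^2\Big)\nu(dz)\\
=\int\!\!\int_0^1\Big(e^{z\cdot\nabla_I}\sinh(rz\cdot\Delta)-rz\cdot\Delta\Big)(z\cdot\Delta)\,dr\,\nu(dz).
\end{multline*}
By the Cameron--Martin formula, under $E_a$ the first factor on the right acts as multiplication by
\[
\kappa=\exp\Big(z\cdot\gamma_I-\frac{(1+r^2)|z|^2}{2v|I|}\Big)\sinh(rz\cdot\hat\gamma_I)-rz\cdot\hat\gamma_I .
\]
Put $\chi_I=v|I|(|\gamma_I|+|\hat\gamma_I|)^2$. We use $|z|^2/(v|I|)\le1/\ell$ and the inequality
\[
|e^x\sinh y-y|\le(|x||y|+|y|^3)e^{|x|+|y|}.
\]
They give
\[
|\kappa|\le c\,\frac{|z|^2}{v|I|}\,(1+\chi_I)\,e^{2\sqrt{\chi_I/\ell}} .
\]
The variable $2\Delta Y_b$ is an average of differences $V^j_b-V^{j'}_b$ with $j,j'\in I$. By \eqref{eq:V}, $|\Delta Y_b|\le|\Phi_b^{-1}|E_b\pi_I$. Since $\Phi_a$, $\Phi_b$ and $\chi_I$ are known at time $b$,
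\[
|e^3_I|\le c\,\e\,E\Big[(\Phi^\sharp)^2\,\pi_I\,(1+\chi_I)\,e^{2\sqrt{\chi_I/\ell}}\Big].
\]
Let $\chi=\max_i\sum_{I\ni i}(1+\chi_I)$, where the sum runs over the dyadic intervals of levels $l<q$ that contain $t_i$. Sum over all $I$, write $\pi_I=\sum_{i\in I}\pi_i$, and use $\sum_i\pi_i\le c\,\Phi^\sharp$. We obtain
\begin{equation}\label{eq:e3}
\sum_I|e^3_I|\le c\,\e\,E\Big[(\Phi^\sharp)^3\,\chi\,e^{2\sqrt{\chi/\ell}}\Big].
\end{equation}

\medskip\emph{Step 4: the size of $\chi$.} Fix $i$, and let $I_0\supset\dots\supset I_q$ be the dyadic intervals that contain $t_i$. Put $J_l=I_{l-1}\setminus I_l$ for $1\le l\le q$, and $J_{q+1}=I_q$. These intervals are disjoint. So the vectors $\xi_l=(v|J_l|)^{1/2}\gamma_{J_l}$ are independent standard Gaussian vectors. Since $I_l$ is the union of the $J_r$ with $r>l$,
\[
\chi_{I_l}^{1/2}\le c\sum_{r>l}2^{-(r-l)/2}|\xi_r| .
\]
Young's convolution inequality gives $\sum_l\chi_{I_l}\le c\sum_l|\xi_l|^2$. The last sum is a chi-square variable with $d(q+1)$ degrees of freedom. There are $2^q$ choices of $i$. Hence, for a small constant $c_0>0$,
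\[
Ee^{c_0\chi}\le2^q\,c^{\,q+1}\le e^{c\ell}.
\]
By Jensen's inequality, $Ee^{c_0\chi/\ell}\le c$. Consequently $\|\chi\,e^{2\sqrt{\chi/\ell}}\|_2\le c\ell$. By \eqref{eq:Phi}, the right side of \eqref{eq:e3} is at most $c\,\e\ell$.
\end{proof}

Lemmas \ref{lem:fine} and \ref{lem:dyadic}, together with \eqref{eq:h}, give \eqref{eq:goal}. This completes the proofs of Lemma \ref{lem:double} and Theorem \ref{thm:bsde}.

\section{The Riccati Equation with Small Jumps}

From now on $Z$ is again the $\e$-noise \eqref{eq:Z}, and $\eta$ is given by \eqref{eq:eta}.

\subsection{Approximation of the solution}

\begin{thm}\label{thm:main}
Let Assumptions \ref{ass:1}--\ref{ass:2} hold. There is a constant $c=c(T,\lambda,\delta,n,m,d)$ such that every $\e$-noise $Z$ satisfies
\begin{equation}\label{eq:main}
\sup_{0\le t\le T}\ \sup_{\omega\in\DD}\ \big|\cK^Z(t,\omega)-\cK^W(t,\omega)\big|\le c\,\eta .
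\end{equation}
Moreover, $Z$ can be coupled with a Brownian motion $\widetilde W$ so that
\[
\Big\|\sup_{t\le T}|K_t-\widetilde K_t|\Big\|_4\le c\,\eta .
\]
Here $K$ and $\widetilde K$ solve the Riccati equations driven by $Z$ and $\widetilde W$, each in its own filtration.
\end{thm}

\begin{proof}
The problem started from $(t,\omega)$ satisfies the same assumptions on a shorter horizon. Theorem \ref{thm:bsde} holds on shorter horizons with the same constant, as one sees by extending $f$ by zero. So it suffices to compare the two solutions at the initial time.

Let $c_1$ be the constant of Lemma \ref{lem:lip}. Let $P_1$ and $P_2$ be the Euclidean projections onto the convex sets $\{0\le K\le c_1I\}$ and $\{|U|\le c_1\}$. Put
\[
f(t,\omega,K,U)=\cG(t,\omega,P_1K,P_2U,0),\qquad g=M .
\]
In this expression $\hat N\ge\delta I$. So $f$ and $g$ satisfy Assumption \ref{ass:3}, with a constant depending only on $T,\lambda,\delta,n,m,d$.

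By Lemma \ref{lem:lip}, the Brownian Riccati solution solves \eqref{eq:bsde} with these data. Its initial value is therefore $\cY(W)$. Along the solution of \eqref{eq:ric}, the same lemma and $\hat N\ge\delta I$ give
\[
|\cG(t,Z,K,U,\cH)-f(t,Z,K,U)|\le c|\cH|\le c\,\e .
\]
Hence $|K_0-\cY(Z)|\le c\,\e$ by \eqref{eq:apriori}. Theorem \ref{thm:bsde} now proves \eqref{eq:main}.

By \eqref{eq:flow}, \eqref{eq:lip}, \eqref{eq:main} and right continuity, any coupling satisfies
\[
\sup_t|K_t-\widetilde K_t|\le c\,\eta+c|Z-\widetilde W|_T .
\]
The coupling \eqref{eq:kmt} gives the second claim.
\end{proof}

\subsection{A nearly optimal feedback}

The Brownian feedback involves the martingale integrand $L$. This is defined only almost everywhere on Wiener space, so it cannot be evaluated on a path with jumps. We use an averaged version instead.

Let $\tau$ be the largest number of the form $T2^{-j}$, $j\ge0$, that does not exceed $\eta$. Then $\tau\le\eta\le c\tau$. For $a\in\{0,\tau,\dots,T-\tau\}$ put
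\[
\Lambda^i_a(\omega)=\frac1\tau E\big[\cK^W(a+\tau,\omega\oplus_aW)\,W^i_\tau\big].
\]
For $a<t\le a+\tau$ put $\bar\Lambda_t=\Lambda_a(Z)$ and
\begin{equation}\label{eq:gain}
\bar\Theta_t=\Theta\big(t,Z,\cK^W(a,Z),\bar\Lambda_t,0\big).
\end{equation}
This gain uses only the Brownian Riccati solution and the observed path. It depends on the law of $Z$ only through $\tau$.

\begin{thm}\label{thm:feed}
Let Assumptions \ref{ass:1}--\ref{ass:2} hold. The gain \eqref{eq:gain} is bounded by $c$. The feedback $\bar u_t=\bar\Theta_t\bar X_{t-}$, applied to the jump system \eqref{eq:state}, satisfies
\[
0\le J(\bar u)-\inf_uJ(u)\le c\,\eta\,|x|^2 .
\]
Moreover, the martingale integrands of \eqref{eq:ric} satisfy
\begin{equation}\label{eq:LH}
E\int_0^T\Big[\sum_j\Big|L^j_t-\sum_i\sigma_{ij}\bar\Lambda^i_t\Big|^2+\int\Big|H_t(z)-\sum_iz^i\bar\Lambda^i_t\Big|^2\nu(dz)\Big]dt\le c\,\eta .
\end{equation}
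\end{thm}

\begin{proof}
By \eqref{eq:lip} and $EW_\tau=0$,
\begin{equation}\label{eq:Lam}
|\Lambda_a(\omega)|\le c,\qquad|\Lambda_a(\omega)-\Lambda_a(\omega')|\le c\,\tau^{-1/2}|\omega-\omega'|_a .
\end{equation}
In particular $\bar\Theta$ is bounded. For a grid interval $I=(a,b]$ with $b=a+\tau$, define
\[
\psi_I(\omega)=\cK^W(b,\omega)-\cK^W(a,\omega)-\sum_i\Lambda^i_a(\omega)(\omega^i_b-\omega^i_a).
\]

\emph{Step 1: Brownian paths.} Let $\widetilde L$ be the integrand of the Brownian Riccati solution. We claim that
\begin{equation}\label{eq:L2reg}
\sum_I\ \inf_V\,E\int_I|\widetilde L_t-V|^2dt\le c\,\tau ,
\end{equation}
where $V$ ranges over the variables known at time $a$.

Take the data $f,g$ from the proof of Theorem \ref{thm:main}. Sample and mollify them as in Section \ref{sec:interp}, with $R=0$, $S=W$ and a mesh $h$ dividing $\tau$. The integrand of the modified equation is $V^j_t$ on $(t_{j-1},t_j)$. By Lemma \ref{lem:reg} it satisfies \eqref{eq:L2reg}, with $V=V_I$. Let the mesh and the mollification parameter tend to zero. The integrands converge to $\widetilde L$ in $L^2$ by \eqref{eq:apriori}, and the claim follows.

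On Brownian paths, $\sum_i\Lambda^i_a(W^i_b-W^i_a)$ is the conditional least squares approximation of the increment of the Riccati solution by linear functions of $W_b-W_a$. The drift of the solution is bounded. So \eqref{eq:L2reg} gives
\[
\sum_IE|\psi_I(W)|^2\le c\,\tau .
\]

\emph{Step 2: paths with jumps.} By \eqref{eq:lip} and \eqref{eq:Lam},
\[
|\psi_I(Z)-\psi_I(\widetilde W)|\le c\,|Z-\widetilde W|_T\big(1+\tau^{-1/2}|\widetilde W_b-\widetilde W_a|\big).
\]
With the coupling \eqref{eq:kmt}, this yields
\[
\sum_IE|\psi_I(Z)|^2\le c(\tau+\eta^2/\tau)\le c\,\eta .
\]
The drift in \eqref{eq:ric} is bounded. So \eqref{eq:flow} and \eqref{eq:main} give
\[
\Big|\cM_b-\cM_a-\sum_i\Lambda^i_a(Z)(Z^i_b-Z^i_a)\Big|\le|\psi_I(Z)|+c(\eta+\tau).
\]
Square, take expectations and sum over $I$. By It\^o's isometry the left side becomes the left side of \eqref{eq:LH}, which is thereby proved. In particular $E\int_0^T|U_t-\bar\Lambda_t|^2dt\le c\,\eta$.

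\emph{Step 3: the cost.} Let $\Theta_t=\Theta(t,Z,K_{t-},U_t,\cH_t)$. For $t\in(a,b]$,
\[
|\Theta_t-\bar\Theta_t|\le c\big(|K_{t-}-\cK^W(a,Z)|+|U_t-\bar\Lambda_t|+\e\big).
\]
Also $E|K_{t-}-\cK^W(a,Z)|^2\le c(\tau+\eta^2)$ by \eqref{eq:bdd} and \eqref{eq:main}. So the process $\mathcal A_t=\int_0^t|\Theta_s-\bar\Theta_s|^2ds$ satisfies $E\mathcal A_T\le c\,\eta$.

The argument applies, with the same constants, to the problem started from $(a,\omega)$ for any grid time $a$. Hence $E_a[\mathcal A_T-\mathcal A_a]\le c\,\eta$. Since both gains are bounded and $\tau\le\eta$, the same bound holds at every time. Put $X^\sharp_t=\sup_{s\le t}|\bar X_s|^2$ and $X^\sharp_{0-}=0$. Integration by parts and optional projection give
\[
E\int_0^T|\bar X_t|^2d\mathcal A_t\le E\int_{[0,T]}E_t[\mathcal A_T-\mathcal A_t]\,dX^\sharp_t\le c\,\eta\,EX^\sharp_T\le c\,\eta\,|x|^2 .
\]
Finally, $\bar X$ has moments of all orders. Applying It\^o's formula to $\la K\bar X,\bar X\ra$ and completing the square, we get
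\[
J(\bar u)-\la K_0x,x\ra=E\int_0^T\big\la\hat N_t(\bar\Theta_t-\Theta_t)\bar X_t,(\bar\Theta_t-\Theta_t)\bar X_t\big\ra dt\le c\,\eta\,|x|^2 .\qedhere
\]
\end{proof}

\subsection{Sharpness}

The lower bound uses the classical observation that increments over windows of logarithmic length distinguish a random walk from Brownian motion; see \cite{ER,KMT}.

\begin{thm}\label{thm:low}
Let $T=n=m=d=1$ and fix $\sigma\in[0,1)$. Let $Z$ be the $\e$-noise with Gaussian part $\sigma W$ and with jumps of size $\e$ at rate $(1-\sigma^2)\e^{-2}$. For every sufficiently small $\e$ there are coefficients, depending on $\e$, that satisfy Assumptions \ref{ass:1}--\ref{ass:2} with $\lambda=2$ and $\delta=1$, and for which
\[
\cK^W(0,0)-\cK^Z(0,0)\ge\frac{1-\sigma^2}{3}\,\e\log\frac1\e .
\]
\end{thm}

\begin{proof}
Let $h=\e^2\ell$ and $J=\lfloor1/h\rfloor$. Take $A=B=C=D=Q=0$, $N=1$, and
\[
M(\omega)=\min\Big\{1,\ \max_{1\le j\le J}\big(\omega_{(j-1)h}-\omega_{jh}\big)^+\Big\}.
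\]
Then $\cK^Z(0,0)=EM(Z)$ and $\cK^W(0,0)=EM(W)$.

The maximum of $J$ independent standard Gaussian variables, divided by $\sqrt{2\log J}$, tends to $1$ in probability. Since $\sqrt{2h\log J}=(2+o(1))\e\ell$, we have
\[
EM(W)\ge(2-o(1))\,\e\ell .
\]
On the other hand, put $b=(1-\sigma^2)(1-e^{-2})$. Then
\[
\log Ee^{-2Z_h/\e}=\ell\big(2\sigma^2+(1-\sigma^2)(1+e^{-2})\big)=(2-b)\ell .
\]
Jensen's inequality and $J\le e^{2\ell}$ give
\[
EM(Z)\le\frac\e2\log\big(1+Je^{(2-b)\ell}\big)\le\Big(2-\frac b2\Big)\e\ell+\e .
\]
Since $(1-e^{-2})/2>1/3$, the result follows.
\end{proof}

\begin{rmk}
For fixed $\sigma\in(0,1)$, Theorems \ref{thm:main} and \ref{thm:low} show that the worst error over the class has exactly the order $\e\log(1/\e)$. For the compensated Poisson process, $\sigma=0$, its order lies between $\e\log(1/\e)$ and $\e\log^2(1/\e)$. The second logarithm counts the doubling stages of Section 4.1. We do not know whether it is necessary.
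\end{rmk}

\end{document}
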